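# A SHORT PROOF OF THE OPTIMAL BUDGET ALLOCATION FOR TWO CORRELATED DESIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This note revisits the theorem of Fu, Hu, Chen, and Xiong on dividing a simulation budget between two correlated Gaussian designs, with sample sizes treated as continuous. The theorem is proved by a chain of two inequalities, valid for all positive variances and all correlations, with no differentiation and no comparison of candidate solutions. The chain also gives the optimal value and every optimizer, and it leads to the integer optimum. For more designs, their max-min approximation is solved in closed form when the inferior designs are symmetric. Its solution is also characterized when each inferior design has nonnegative correlation with the best and a nonconstant difference from it.

## 1 INTRODUCTION

Optimal computing budget allocation (OCBA) asks how a fixed number of simulation replications should be shared among competing designs so that the best one is most likely to be selected (Chen et al. 2000). Fu et al. (2004) studied this question under correlated Gaussian sampling. Their main exact result, their Equation (9), concerns two designs with correlation $\rho$ and ratio of standard deviations $c=\sigma_1/\sigma_2\ge1$. It says that the continuous allocation with

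$$\frac{N_1}{N_2}=\sqrt{\max\{1,\;c(c-2\rho)\}}$$

is optimal. Their proof differentiates the objective separately on $N_1\ge N_2$ and on $N_1\le N_2$, and tests each stationary point for feasibility. It then sorts the outcomes into three ranges of $\rho$ and compares two competing minima. Section 3 replaces these steps by one display. Sections 4 and 5, which that proof does not need, apply the same kind of bound to their approximation for more designs.

Allocation between two correlated experiments was considered earlier by Fishman (1968) and Kleijnen (1975). For independent samples, deriving the optimal allocation from the Cauchy–Schwarz inequality is classical (Stuart 1954, Cochran 1977). The point of the present proof is that a single application of that inequality covers both the equal and the unequal optimum, for either sign of the correlation.

Fu et al. (2004) announce a simplified analysis in their journal article, published as Fu et al. (2007). I have not been able to consult its full text, so the step-by-step comparison above is with the conference proof only. That article also treats a general number of designs, and I claim no priority for the statements in Sections 4 and 5.

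## 2 PROBLEM SETTING

Replications are independent copies of a Gaussian vector $(X_1,\dots,X_k)$ with means $\mu_i$, variances $\sigma_i^2>0$, and covariances $C_{ij}$. The sample mean $\bar J_i$ of design $i$ uses the first $N_i$ replications. The largest $\mu_i$ is assumed to be unique, and the probability of correct selection (PCS) is the probability that its design has the largest sample mean. As in Fu et al. (2004), an *allocation* is a vector of positive real numbers with $N_1+\dots+N_k=T$. Integer allocations are treated in Section 3.1.

Designs $1$ and $i$ share $\min(N_1,N_i)$ replications, so $\bar J_1-\bar J_i$ has variance

$$\lambda_i=\frac{\sigma_1^2}{N_1}+\frac{\sigma_i^2}{N_i}-\frac{2C_{1i}}{\max(N_1,N_i)}. \tag{1}$$

This formula also defines $\lambda_i$ for noninteger allocations.

The Cauchy–Schwarz inequality will be used in the form

$$\sum_j\frac{y_j^2}{n_j}\ \ge\ \frac{\big(\sum_j y_j\big)^2}{\sum_j n_j}\qquad(y_j,n_j>0), \tag{2}$$

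with equality exactly when $(n_j)$ is proportional to $(y_j)$. Section 3 needs only two terms, in which case the two sides differ by $(y_1n_2-y_2n_1)^2/[n_1n_2(n_1+n_2)]$.

## 3 SOLUTION FOR TWO DESIGNS

For $k=2$ we have $\mathrm{PCS}=\Phi(|\mu_1-\mu_2|/\sqrt{\lambda_2})$, where $\Phi$ is the standard normal distribution function and the value is $1$ if $\lambda_2=0$. Maximizing PCS therefore means minimizing $\lambda_2$, whichever design is best. Label the designs so that $c=\sigma_1/\sigma_2\ge1$, and put

$$\rho=\frac{C_{12}}{\sigma_1\sigma_2},\qquad \kappa=c(c-2\rho),\qquad q=\sqrt{\max(1,\kappa)}.$$

Given any allocation, let $M=\max(N_1,N_2)$ and $m=\min(N_1,N_2)$. Since $1/N_1+1/N_2=1/M+1/m$,

$$\begin{aligned}
\frac{\lambda_2}{\sigma_2^2}
&=\frac{c^2-1}{N_1}+\frac{1-2c\rho}{M}+\frac1m\\[2pt]
&\ge\frac{\kappa}{M}+\frac1m\;=\;\left(\frac{q^2}{M}+\frac1m\right)-\frac{q^2-\kappa}{M}\\[2pt]
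&\ge\frac{(q+1)^2}{T}-\frac{2(q^2-\kappa)}{T}.
\end{aligned}\tag{3}$$

The first inequality uses $N_1\le M$, and it is an equality exactly when $N_1=M$ or $c=1$. The second uses (2), together with $q^2\ge\kappa$ and $M\ge T/2$. It is an equality exactly when $M=qm$. Indeed, this is the equality condition in (2), and it makes the subtracted terms agree because either $q^2=\kappa$ or $q=1$. This proves the theorem.

**Theorem 1 (allocation due to Fu et al. 2004)** *Let $k=2$, $\sigma_1\ge\sigma_2>0$, and $-1\le\rho\le1$. Among continuous allocations, PCS is maximized by*

$$N_1^*=\frac{qT}{1+q},\qquad N_2^*=\frac{T}{1+q}.$$

*The minimum of $\lambda_2$ is $\sigma_2^2[(q+1)^2-2(q^2-\kappa)]/T$. The optimizer is unique, except that its two entries may be interchanged when $\sigma_1=\sigma_2$.*

The condition $\kappa\ge1$ is the same as $2\rho\le c-1/c$, so the theorem can be written as

$$N_1^*=\begin{cases}
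T\,\dfrac{\sqrt{c(c-2\rho)}}{1+\sqrt{c(c-2\rho)}}, & 2\rho\le c-1/c,\\[10pt]
T/2, & 2\rho\ge c-1/c.
\end{cases}$$

This is Equation (9) of Fu et al. (2004).

**Remark.** The first inequality in (3) is the familiar exchange principle that the noisier design should receive the larger sample. It holds for either sign of $\rho$ because the covariance term depends only on $M$. Raising $\kappa$ to $q^2$ then removes the need for a boundary analysis: whenever a correction is required, both terms of the resulting expression are smallest at equal allocation.

### 3.1 Integer Allocations

Let $T\ge2$ be an integer. By the first inequality in (3), it suffices to take $N_1=n\ge T/2$ and minimize $h(n)=\kappa/n+1/(T-n)$. As in exact allocation for stratified samples (Wright 2014), consider the effect of one replication. For $T/2\le n\le T-2$,

$$n(n+1)\,[h(n+1)-h(n)]=\frac{n(n+1)}{(T-n)(T-n-1)}-\kappa.$$

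The right side increases with $n$. Hence $h$ is smallest at the first $n$ where this expression is nonnegative, or at $n=T-1$ if there is none. This gives the following rule.

**Corollary 1** *In the setting of Theorem 1, let $T\ge2$ be an integer. Let $n$ be the least integer with $n\ge T/2$ and $n(n+1)\ge\kappa(T-n)(T-n-1)$. Then $(n,T-n)$ maximizes PCS among positive integer allocations.*

## 4 APPROXIMATE PROBLEM FOR SYMMETRIC DESIGNS

From now on design 1 is the best, and $\delta_i=\mu_1-\mu_i>0$ for $i\ge2$. In place of PCS, Fu et al. (2004) maximize $\min_{i\ge2}\delta_i/\sqrt{\lambda_i}$. Equivalently, their approximate problem is

$$\text{minimize}\quad\max_{i\ge2}\frac{\lambda_i}{\delta_i^2}\quad\text{over all allocations.} \tag{4}$$

This section and the next concern (4), and not the exact PCS.

The covariance term in (1) can be shared between the two variances. For $0\le\theta\le1$, let

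$$a_i(\theta)=\sigma_1^2-2\theta C_{1i},\qquad b_i(\theta)=\sigma_i^2-2(1-\theta)C_{1i}.$$

Then

$$\lambda_i=\frac{a_i(\theta)}{N_1}+\frac{b_i(\theta)}{N_i}
+2C_{1i}\left[\frac{\theta}{N_1}+\frac{1-\theta}{N_i}-\frac1{\max(N_1,N_i)}\right]. \tag{5}$$

The bracket is nonnegative. Say that $\theta$ *matches* $(N_1,N_i)$ when it vanishes. This means $\theta=1$ if $N_1>N_i$ and $\theta=0$ if $N_1<N_i$, while every $\theta$ matches a tie.

Now suppose that $k\ge3$ and that the $w=k-1$ inferior designs have the same mean, the same variance, and the same correlation $\rho$ with design 1. Choose units so that $\sigma_2=1$ and $\sigma_1=c$, where now any $c>0$ is allowed. Lowering all of $N_2,\dots,N_k$ to their minimum does not increase the objective in (4). Neither does scaling the result back up to total $T$. So it suffices to minimize $\lambda_2$ subject to $N_1+wN_2=T$.

Write $a=a_2(\theta)$ and $b=b_2(\theta)$. When both are positive, (2) gives

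$$\frac a{N_1}+\frac b{N_2}\ge\frac{(\sqrt a+\sqrt{wb})^2}{T},
\quad\text{with equality at }\ \frac{N_1}{N_2}=\sqrt{\frac{wa}{b}}. \tag{6}$$

For $\theta=1$ and $\theta=0$, this ratio is respectively

$$r_1=\sqrt{wc(c-2\rho)},\qquad r_0=c\sqrt{\frac{w}{1-2c\rho}}.$$

**(a) $\rho\ge0$.** By (5), the bound in (6) is also a lower bound for $\lambda_2$. It is attained if $\theta$ matches the ratio in (6). Put $g(\theta)=wa_2(\theta)-b_2(\theta)$, so that

$$g(1)=wc(c-2\rho)-1,\qquad g(0)=wc^2-1+2c\rho.$$

At least one of the following holds.

(i) If $g(1)\ge0$, take $\theta=1$. Then $wa\ge b=1$, so $r_1\ge1$ is optimal.

(ii) If $g(0)\le0$, take $\theta=0$. Then $b\ge wa=wc^2$, so $r_0\le1$ is optimal.

(iii) If $g(1)\le0\le g(0)$, take $\theta$ with $b=wa$. Since $a+b=\operatorname{Var}(X_1-X_2)\ge0$, both coefficients are nonnegative. Equal allocation is optimal, by (6) if they are positive, and because it gives $\lambda_2=0$ if they vanish.

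**(b) $\rho<0$.** By (5), $\lambda_2$ is now the smaller of the two values of $a/N_1+b/N_2$ at $\theta=0$ and $\theta=1$, and all their coefficients are positive. Thus the ratio with the smaller bound in (6) is optimal.

Put $z=\sqrt{1-2c\rho}-1>0$, so that $-2c\rho=z^2+2z$. The bound for $\theta=1$ is at most the bound for $\theta=0$ exactly when

$$\sqrt{c^2+z^2+2z}\le c+z\sqrt w.$$

Squaring and dividing by $z$ turns this into $(w-1)z\ge2(1-c\sqrt w)$. If $c\sqrt w\ge1$, this always holds. If $c\sqrt w<1$, then $\rho=-z(z+2)/(2c)$ shows that it holds exactly when

$$\rho\le\rho^\dagger:=-\frac{2(1-c\sqrt w)(w-c\sqrt w)}{c(w-1)^2},$$

with a tie at $\rho=\rho^\dagger$. Together, (a) and (b) prove the following.

**Theorem 2** *Let $k\ge3$, $w=k-1$, and $c=\sigma_1/\sigma_2$. Suppose that designs $2,\dots,k$ have a common mean, a common variance, and a common correlation $\rho$ with design 1. Then (4) is solved by $N_1=rT/(r+w)$ and $N_2=\dots=N_k=T/(r+w)$, where*

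$$r=\begin{cases}
r_1, & c\sqrt w\ge1\ \text{ and }\ 2\rho\le c-1/(wc),\\
r_1, & c\sqrt w<1\ \text{ and }\ \rho\le\rho^\dagger,\\
r_0, & c\sqrt w<1\ \text{ and }\ 2\rho^\dagger<2\rho\le1/c-wc,\\
1, & \text{otherwise.}
\end{cases}$$

**Remark.** For $k=3$, this recovers Equations (24) and (25) of Fu et al. (2004). The second of these leaves a choice between two candidates as an arg min. That choice is decided by the threshold $\rho^\dagger=6\sqrt2-4(c+1/c)$.

## 5 APPROXIMATE PROBLEM WITHOUT SYMMETRY

Drop the symmetry, and assume instead that $C_{1i}\ge0$ and $s_i^2:=\operatorname{Var}(X_1-X_i)>0$ for all $i\ge2$. Call an allocation *balanced* if there are $\theta_i\in[0,1]$ matching $(N_1,N_i)$, with $b_i(\theta_i)>0$, such that

$$\frac{\lambda_2}{\delta_2^2}=\dots=\frac{\lambda_k}{\delta_k^2},
\qquad
N_1^2=\sum_{i=2}^k\frac{a_i(\theta_i)}{b_i(\theta_i)}\,N_i^2. \tag{7}$$

When no $N_i$ with $i\ge2$ equals $N_1$, these are Equations (39) and (38) of Fu et al. (2004). They obtain the equations from stationarity and note that their derivation need not apply at ties. For independent designs, see also Glynn and Juneja (2004).

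Let $N^*$ be balanced, and put $p_i=(N_i^*)^2/b_i(\theta_i)>0$. For every allocation $N$, (5), (7), and (2) give

$$\sum_{i=2}^kp_i\lambda_i(N)\ \ge\ \sum_{j=1}^k\frac{(N_j^*)^2}{N_j}\ \ge\ T.$$

Both inequalities are equalities at $N^*$, and the second is strict elsewhere. Hence any $N\ne N^*$ has $\lambda_i(N)>\lambda_i(N^*)$ for some $i$. All the ratios $\lambda_i(N^*)/\delta_i^2$ are equal, so $N^*$ is the unique solution of (4).

It remains to show that a balanced allocation exists. Use the reciprocal variables $x_j=1/N_j$, a standard device in survey sampling (Kokan and Khan 1967). Consider minimizing $\sum_j1/x_j$ over $x>0$, subject to

$$a_i(\theta)x_1+b_i(\theta)x_i\le\delta_i^2\qquad(i\ge2,\ \theta\in\{0,1\}). \tag{8}$$

By (5), these constraints say that $\lambda_i\le\delta_i^2$ for every $i\ge2$. They hold for all small $x>0$. If $x_1\le x_i$, then $\lambda_i=s_i^2x_1+\sigma_i^2(x_i-x_1)$, and the symmetric formula holds if $x_i\le x_1$. Therefore

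$$\lambda_i\ge\min(s_i^2,\sigma_1^2,\sigma_i^2)\,\max(x_1,x_i),$$

so the feasible set is bounded. The objective tends to infinity as any $x_j$ tends to zero, so the minimum is attained.

Because the constraints are linear, the Karush–Kuhn–Tucker conditions hold at the minimum. Let $u_i,v_i\ge0$ be the multipliers of (8) for $\theta=1$ and $\theta=0$. Then

$$N_1^2=\sum_{i=2}^k\big[u_ia_i(1)+v_ia_i(0)\big],\qquad N_i^2=u_ib_i(1)+v_ib_i(0)\quad(i\ge2).$$

In particular, $u_i+v_i>0$. With $\theta_i=u_i/(u_i+v_i)$, these equations give $b_i(\theta_i)>0$ and the second condition in (7). Complementary slackness, (5), and feasibility give

$$\delta_i^2=\frac{a_i(\theta_i)}{N_1}+\frac{b_i(\theta_i)}{N_i}\le\lambda_i\le\delta_i^2.$$

This proves the first condition in (7), and it shows that $\theta_i$ matches when $C_{1i}>0$. When $C_{1i}=0$, the coefficients do not depend on $\theta_i$, so it can be replaced by a matching value. Rescaling $N$ to total $T$ preserves all these conditions, which completes the proof of the last result.

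**Theorem 3** *Suppose that $C_{1i}\ge0$ and $\operatorname{Var}(X_1-X_i)>0$ for every $i\ge2$. Then there is exactly one balanced allocation, and it is the unique solution of (4).*

## 6 NUMERICAL EXAMPLES

### 6.1 A Jump Under Negative Correlation

In Theorem 2, take $k=3$ and $c=2/3$, so that $\rho^\dagger=6\sqrt2-26/3\approx-0.181$. As $\rho$ increases through this value, the optimal ratio $N_1/N_2$ for (4) jumps from $r_1\approx1.172$ to $r_0\approx0.846$. By contrast, the two-design ratio $q$ is continuous in $\rho$.

### 6.2 A Tie Under Positive Correlation

Take three designs with means $2,1,0$, unit variances, $C_{12}=1/2$, $C_{13}=C_{23}=0$, and $T=700$. At $N=(300,300,100)$, both ratios $\lambda_i/\delta_i^2$ equal $1/300$. With $\theta_2=9/17$ and $\theta_3=1$, the second condition in (7) reads

$$300^2=\tfrac89\cdot300^2+100^2,$$

which is true. By Theorem 3, this allocation is the unique solution of (4). Here $a_2(1)=b_2(0)=0$, so neither $\theta_2=1$ nor $\theta_2=0$ satisfies (7). Fractional values of $\theta_i$ are therefore needed at ties.
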